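\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\reg}{\operatorname{regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Logarithmic Regret for Semi-Adversarial Online PCA\\ in Linear Time and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex gradient methods for Online Principal Component Analysis need only linear memory and linear time per data point. We study how small their regret can be in Garber's adversarially-perturbed spiked-covariance model. There, each point is an i.i.d.\ vector of norm at most $R$, whose covariance has top eigenvalue $\lambda_1$ and eigengap $\delta$, plus an adversarial vector of norm at most $V$. Polylogarithmic regret in linear memory was known only from a warm start, and under a condition that forces $V^2<\delta^2/(2\lambda_1)$.

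We show that online gradient ascent, with a learning rate computed from its own cumulative payoff, has regret $O\big(\frac{R^2\lambda_1}{\delta-V^2}\log N\big)$ with high probability, up to an additive term independent of the horizon $N$, whenever $V^2<\delta$. No warm start is needed and the adversary may be adaptive. Both the condition and the rate are optimal, even among algorithms with unlimited memory: we prove a matching lower bound, which becomes $\Omega(\sqrt N)$ when $V^2\ge\delta$. The method extends to $k$ principal components in dimension $d$, with $O(dk)$ memory and logarithmic regret whenever $V^2<\lambda_k-\lambda_{k+1}$.
\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) is a basic example of a nonconvex problem that gradient methods solve globally. On i.i.d.\ data in $\reals^d$, nonconvex online gradient ascent, also known as Oja's algorithm \cite{Oja}, finds the top principal component at a nearly optimal rate while storing one vector \cite{Jain,AZL}.

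Online PCA \cite{WK,NKW} is the regret-minimization version of the problem. On round $t$ the learner predicts an orthogonal projection $P_t$ of rank $k$, and then observes $x_t\in\reals^d$. After $N$ rounds,
\[
\reg_N:=\sum_{i=1}^k\lambda_i\Big(\sum_{t=1}^Nx_tx_t^\top\Big)-\sum_{t=1}^N\|P_tx_t\|^2 ,
\]
where $\lambda_i(\cdot)$ is the $i$th largest eigenvalue. We take $k=1$ for now. On arbitrary bounded sequences the optimal regret is of order $\sqrt N$. The classical algorithms that attain it store $d\times d$ matrices. Very recently, Buzaglo, Garber, Hazan and Shamir \cite{BGHS} attained it up to logarithmic factors with linear memory, against an oblivious adversary.

Rates faster than $\sqrt N$ require structure in the data. Garber \cite{Garber} proposed the model $x_t=q_t+v_t$. The $q_t$ are i.i.d.\ and centered with $\|q_t\|\le R$, and their covariance has top eigenvalue $\lambda_1$ and eigengap $\delta$. The $v_t$ are adversarial with $\|v_t\|\le V$. Assuming a warm start and
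\begin{equation}\label{eq:old}
\delta^2>V^2(2\lambda_1+V^2),
\end{equation}
he proved an $\tilde O(\sqrt N)$ regret bound for online gradient ascent and, for a regularized variant, the bound
\begin{equation}\label{eq:oldrate}
O\Big(\frac{R^8(\delta+V^2)\lambda_1^2}{(\delta^2-V^4-2\lambda_1V^2)^3}\,\log N\,\log\frac{dN}{p}\Big)
\end{equation}
with probability $1-p$. To our knowledge this is still the best rate known in linear memory for this model. However, the perturbed covariance retains an eigengap as long as $V^2<\delta$, which can be a much larger range than \eqref{eq:old}. We are led to ask:
\begin{center}
\textit{For which perturbation sizes is logarithmic regret possible, what is the optimal rate,\\ and can nonconvex gradient ascent attain it?}
\end{center}

We answer all three parts. Let $g=\delta-V^2>0$. We give a version of online gradient ascent that needs no warm start, uses $O(d)$ memory and $O(d)$ time per point, and guarantees with probability $1-p$, for all $N$ at once,
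\[
\reg_N\le\frac{18(R+V)^2\lambda_1}{g}\log(1+N)+O\Big(\frac{R^8}{g^3}\log^2\frac{dR^2}{gp}\Big).
\]
The memory and time bounds hide only absolute constants. Of the model parameters, the algorithm needs only a bound on the norms and a lower bound on $g$. The adversary may see each prediction before choosing its perturbation. Under \eqref{eq:old} our leading term is $O(R^2\lambda_1\delta^{-1}\log N)$, whereas the expression in \eqref{eq:oldrate} is at least $R^8\lambda_1^2\delta^{-5}\log^2N$. We prove that no algorithm improves our leading term by more than a constant factor in the worst case, and that $\Omega(\sqrt N)$ regret is unavoidable once $V^2\ge\delta$. Finally, we obtain logarithmic regret for every $k$. A wider parameter regime and the case $k>1$ were both left open in \cite{Garber}.

\subsection{Related work}
The closest works are \cite{Garber}, discussed above, and \cite{BGHS}. The latter runs Oja's algorithm with a random step size, obtains expected regret $O(\sqrt{N\log d\log N})$ on every bounded oblivious sequence, and gives extensions to high probability and to $k>1$. It needs no stochastic component, so our results do not subsume it. Within the present model with $V^2<\delta$, we replace $\sqrt N$ by $\log N$ and allow an adaptive adversary. Zheng \cite{Zheng} shows that on arbitrary sequences every deterministic constant step size can incur linear regret.

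Marinov, Mianjy and Arora \cite{MMA} treat perturbations as observation noise of sublinear total size and obtain $O(\sqrt N)$ regret on the clean data. Fast rates under an eigengap are known for i.i.d.\ data \cite{MA}, and linear-memory regret bounds are known for data in random order \cite{GKL}. The works \cite{PX,BJSY} study the estimation error, rather than the regret, on adversarial or drifting streams. Huang et al.\ \cite{HLGS} obtain logarithmic regret for Follow the Leader on curved sets. Our lower bound is a Bayesian argument of the kind used in that setting, adapted to the constraints of the model.

Our algorithm draws on several known ideas. It keeps a low-rank summary of the data, as incremental PCA does \cite{ACLS}. It shrinks the summary so that, after adding a multiple of the identity, it dominates the data matrix, as Frequent Directions does \cite{Liberty}. Its learning rate is the inverse of an accumulated curvature, as in adaptive online gradient descent \cite{BHR}, although our curvature terms can be negative. A different adaptive rate for Oja's algorithm appears in \cite{HW}. The use of Ky Fan's inequality to bound the curvature in terms of the learner's payoff comes from \cite{Garber}.

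\section{Assumptions and Results}

\subsection{The Perturbed Spiked-Covariance Model}
Fix $1\le k<d$. We use the model of \cite{Garber} without its gap condition, and we make the order of play explicit.

\begin{assumption}\label{ass}
On round $t$ the learner announces $P_t$. The adversary then picks $v_t$ with $\|v_t\|\le V$, as a possibly randomized function of $P_1,\dots,P_t$ and $q_1,\dots,q_{t-1}$. Then $q_t\sim\mathcal D$ is drawn independently of everything so far, and $x_t=q_t+v_t$ is revealed. The distribution $\mathcal D$ has mean zero and covariance $Q$, and is supported in the centered ball of radius $R$.
\end{assumption}

We write $\lambda_i=\lambda_i(Q)$ and
\[
\delta=\lambda_k-\lambda_{k+1},\qquad L=\lambda_1+\dots+\lambda_k,\qquad \sigma=L+\lambda_k,\qquad B=(R+V)^2 .
\]
We assume $\delta>0$, and let $\Pi$ be the projection onto the top $k$ eigenvectors of $Q$. Note that $\|x_t\|^2\le B$, that $\delta\le L\le R^2\le B$, and that $B\le4R^2$ when $V^2\le\delta$.

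Let $U\in\reals^{d\times k}$ have orthonormal columns, and let $\theta_1\le\dots\le\theta_k$ be the principal angles between the ranges of $U$ and $\Pi$. For $\gamma\in(0,1]$ we call $U$ \emph{$\gamma$-warm} if
\[
\cos^2\theta_k-\sum_{i=1}^k\sin^2\theta_i\ge\gamma .
\]
For $k=1$ this says $\cos2\theta_1\ge\gamma$. The initial vectors required in \cite{Garber} are $\frac19$-warm.

\subsection{Algorithms and Convergence Results}
Algorithm \ref{alg:base} keeps an orthonormal basis $U_t$ and a $k\times k$ matrix $K_t$, which acts as an inverse learning rate. It halts if $K_t$ falls below a linearly growing threshold.

\begin{algorithm}[H]
\caption{Online Gradient Ascent with a Payoff-Driven Learning Rate}\label{alg:base}
\begin{algorithmic}[1]
\STATE input: $U_1\in\reals^{d\times k}$ with orthonormal columns, scalars $\kappa,\tau,g,h_0$
\STATE $K_1\gets\kappa I$, and let $h_t:=h_0+gt/8$
\FOR{$t=1,2,\dots$}
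\STATE if $\lambda_{\min}(K_t)<h_t+\tau$, halt and return $(U_t,K_t)$
\STATE predict $P_t=U_tU_t^\top$ and observe $x_t$
\STATE $a_t\gets U_t^\top x_t$, \quad $r_t\gets x_t-U_ta_t$, \quad $b_t\gets\tau-\|a_t\|^2$
\STATE $H_t\gets K_t+a_ta_t^\top-b_tI$, \quad $z_t\gets H_t^{-1}a_t$, \quad $T_t\gets(I+\|r_t\|^2z_tz_t^\top)^{1/2}$
\STATE $U_{t+1}\gets(U_t+r_tz_t^\top)T_t^{-1}$, \quad $K_{t+1}\gets T_tH_tT_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call round $t$ \emph{executed} if the algorithm reaches line 5 on that round. In that case $H_t\succeq h_tI$, so the update is well defined. Since $U_t^\top r_t=0$, the columns of $U_{t+1}$ are orthonormal. Both $T_t$ and $T_t^{-1}$ are the identity plus a multiple of $z_tz_t^\top$. Hence a round takes $O(dk+k^3)$ arithmetic operations, and the memory is $O(dk)$ real numbers.

For $k=1$, writing $w_t=U_t$, the update is exactly nonconvex online gradient ascent:
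\[
w_{t+1}=\frac{w_t+\eta_tx_tx_t^\top w_t}{\|w_t+\eta_tx_tx_t^\top w_t\|},\qquad
\eta_t=\frac1{K_t+a_t^2-\tau},\qquad
K_{t+1}=K_t+2a_t^2-\tau+\frac{a_t^2\|r_t\|^2}{H_t}.
\]
Thus $1/\eta_t$ is essentially twice the cumulative payoff minus $\tau t$.

Our first theorem assumes a warm start and tuned parameters.

\begin{theorem}[warm start]\label{thm:warm}
Suppose Assumption \ref{ass} holds with $V^2\le\delta$. Let $p\in(0,\frac12]$ and let $U_1$ be $\gamma$-warm. Run Algorithm \ref{alg:base} with $h_0=\frac{8BL}{g}\log\frac{4d}p$ and $\kappa=(2k+5)h_0/\gamma$.
\begin{enumerate}
\item[(a)] If $0<g\le\delta-V^2$ and $\sigma-\frac{3g}4\le\tau\le\sigma-\frac g2$, then with probability at least $1-p$ the algorithm never halts, and for all $N$,
\[
\reg_N\le\frac{18BL}{g}\log\Big(1+\frac{g^2N}{BL}\Big)+\frac{16k(2k+5)}{\gamma}\cdot\frac{BL}{g}\log\frac{4d}p .
\]
\item[(b)] If $N\ge\frac{8B}L\log\frac{4d}p$, $g=\sqrt{\frac{8BL}N\log\frac{4d}p}$ and $\tau=\sigma+\frac g4$, then with probability at least $1-p$ the algorithm executes $N$ rounds, and $\reg_N=O\big(k^2\gamma^{-1}\sqrt{BLN\log(d/p)}\big)$.
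\end{enumerate}
\end{theorem}

Part (b) covers the critical case $V^2=\delta$. Our main theorem removes from part (a) both the warm start and the need to know $\sigma$. Algorithm \ref{alg:full} computes its own initialization, starts from a value of $\tau$ that is too large, and lowers it each time Algorithm \ref{alg:base} halts.

\begin{algorithm}[H]
\caption{Online Gradient Ascent from a Cold Start}\label{alg:full}
\begin{algorithmic}[1]
\STATE input: $B,g,p$
\STATE $\Gamma\gets\log\frac{8dB}{gp}$, \quad $\gamma\gets\frac{g}{65B}$, \quad $\kappa_0\gets2^{13}kB^3\Gamma/g^2$
\STATE compute $U_0$ by the burn-in of Section \ref{sec:burn}, and set $(U,\kappa)\gets(U_0,\kappa_0)$
\FOR{$j=0,1,\dots$}
\STATE on the remaining stream, run Algorithm \ref{alg:base} with inputs $U$, $\kappa$, $\tau_j=2B-jg/4$, $g$ and $h_0=\gamma\kappa/(2k+5)$, until it returns a pair $(U',K')$
\STATE if $k=1$ and $K'\ge\kappa_0$, set $(U,\kappa)\gets(U',K')$; otherwise set $(U,\kappa)\gets(U_0,\kappa_0)$
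\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[cold start, unknown spectrum]\label{thm:main}
Suppose Assumption \ref{ass} holds, $0<g\le\delta-V^2$ and $p\in(0,\frac12]$. With probability at least $1-p$, Algorithm \ref{alg:full} satisfies, for all $N$,
\[
\reg_N\le c_k\,\frac{18BL}{g}\log(1+N)+O\Big(\frac{k^2B^4}{g^3}\log^2\frac{dB}{gp}\Big),
\]
where $c_1=1$ and $c_k=8(1+V^2/g)$ for $k\ge2$. The implied constant is absolute.
\end{theorem}

\subsubsection{Computing a warm start}\label{sec:burn}
With $\Gamma$ as in Algorithm \ref{alg:full}, set
\[
n=\Big\lceil\frac{125k\Gamma B}g\Big\rceil,\qquad
\ell=\Big\lceil\frac{228B^2}{g^2}\log\frac{8(n+1)}p\Big\rceil,\qquad \eta=\frac1{8B\ell}.
\]
The burn-in privately draws $W\in\reals^{d\times k}$ with independent standard Gaussian entries. For $(n+1)\ell$ rounds it predicts a fixed projection that does not depend on $W$, and updates $W\gets(I+\eta x_tx_t^\top)W$. It then outputs an orthonormal basis $U_0$ of the range of $W$, at a one-time cost of $O(dk^2)$. The fixed predictions keep $W$ hidden from the adversary.

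\begin{lemma}[warm start]\label{lem:burn}
Under the hypotheses of Theorem \ref{thm:main}, the burn-in lasts $O(kB^3\Gamma^2/g^3)$ rounds, and with probability at least $1-p/2$ its output is $\frac g{65B}$-warm.
\end{lemma}

If $\sigma$ is known to within $g/8$, the burn-in followed by a single run of Algorithm \ref{alg:base} avoids the factor $c_k$ for every $k$.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $k=1$, $0<2\Delta\le\lambda\le R^2$ and $V\ge0$, and let $g\in(0,\Delta]$ satisfy $g\ge\Delta-V^2$. There is a distribution over instances of Assumption \ref{ass}, each with $\lambda_1\le\lambda$, $\delta\ge\Delta$ and a constant perturbation, on which every algorithm satisfies, for every $N$,
\[
\E[\reg_N]\ge2^{-11}\frac{R^2\lambda}g\,\Phi_N
\qquad\text{and}\qquad
\Pr\Big(\reg_N\ge\frac{R^2\lambda}g\big(2^{-13}\Phi_N-48\big)\Big)\ge\frac19,
\]
where $\Phi_N=\log\big(1+\frac{g^2N}{2R^2\lambda}\big)$.
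\end{theorem}

If $V^2<\Delta$, take $g=\Delta-V^2$. Theorems \ref{thm:main} and \ref{thm:lower} show that, for any fixed failure probability $p<1/9$ and all large $N$, the minimax regret over this class is
\[
\Theta\Big(\frac{R^2\lambda}{\Delta-V^2}\log N\Big).
\]
If $V^2\ge\Delta$ and $N\ge R^2\lambda/\Delta^2$, take $g=\sqrt{R^2\lambda/N}$. The expected regret is then $\Omega(\sqrt{R^2\lambda N})$.

\section{Analysis}
The upper bounds rest on three ideas.
\begin{enumerate}
\item The matrix $U_tK_tU_t^\top$, plus a multiple of the identity, dominates the sum of the past matrices $x_sx_s^\top$. The algorithm discards the part of the data orthogonal to $U_t$, but Ky Fan's principle bounds that part in terms of the observed payoff.
\item This domination gives logarithmic regret for as long as $K_t$ grows linearly.
\item The same domination forces $K_t$ to grow linearly. For $k=1$, low regret means that the cumulative payoff is at least about $t\lambda_1$, so $K_t$ is at least about $t(2\lambda_1-\tau)$.
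\end{enumerate}
For $k=1$, the first idea needs $\tau>\lambda_1+\lambda_2+V^2$ and the third needs $\tau<2\lambda_1$. These are compatible exactly when $V^2<\delta$. The analysis in \cite{Garber} requires the analogue of $2a_t^2-\tau$ to be positive on every block of rounds. Here only its running sum has to be positive.

We write $\ip AM=\Tr(A^\top M)$ and $P^\perp=I-P$. The symbol $\E_t$ denotes expectation conditioned on everything determined before $q_t$ is drawn, so that $\E_t[x_tx_t^\top]=Q+v_tv_t^\top$. For a run of Algorithm \ref{alg:base} define
\begin{gather*}
S_t=U_tK_tU_t^\top,\qquad X_t=r_tr_t^\top+\|a_t\|^2P_t^\perp,\qquad \zeta_t=a_t^\top H_t^{-1}a_t,\qquad C_t=\sum_{s\le t}x_sx_s^\top,\\
G_t=\sum_{s\le t}\|a_s\|^2,\qquad \beta_t=\sum_{s\le t}b_s=t\tau-G_t,\qquad Z_t=\sum_{s\le t}\zeta_s\|r_s\|^2 .
\end{gather*}
Note that $G_t$ is the cumulative payoff. Let $\epsilon=\frac g{8L}$ and $\Lambda=\frac{8BL}g\log\frac{4d}p$, where $p\le\frac12$. Lemmas \ref{lem:event}--\ref{lem:short} assume
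\begin{equation}\label{eq:cond}
V^2\le\delta,\quad 0<g\le L,\quad \sigma-(\delta-V^2)+\tfrac g4\le\tau\le3B,\quad h_0\ge\Lambda,\quad \kappa=\tfrac{(2k+5)h_0}\gamma,
\end{equation}
with $\gamma\in(0,1]$. Since $d\ge2$, we then have $\Lambda\ge22BL/g\ge22B$ and $\kappa\ge7h_0$. In particular, round 1 is executed.

\begin{lemma}\label{lem:id}
For every executed round $t$,
\begin{align}
S_{t+1}&=S_t+x_tx_t^\top-b_tI+(\tau P_t^\perp-X_t)+\zeta_tr_tr_t^\top,\label{eq:step}\\
\Tr S_{t+1}&=k\kappa+G_t-k\beta_t+Z_t.\label{eq:trace}
\end{align}
Moreover, $0\preceq X_t\preceq BI$ and
\begin{equation}\label{eq:kyfan}
\E_tX_t\preceq\big(\sigma-(\delta-V^2)\big)P_t^\perp,\qquad \E_t\|a_t\|^2\le L+V^2 .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $t$ on the right-hand sides. Using $Hz=a$ and $x=Ua+r$,
\begin{align*}
S_{t+1}=(U+rz^\top)H(U+rz^\top)^\top&=S+Uaa^\top U^\top-bP+Uar^\top+ra^\top U^\top+\zeta rr^\top\\
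&=S+xx^\top-rr^\top-bP+\zeta rr^\top .
\end{align*}
Taking traces and summing gives \eqref{eq:trace}. The identity $-rr^\top-bP=-bI+\tau P^\perp-X$ gives \eqref{eq:step}. Clearly $X\succeq0$ and $\|X\|\le\|r\|^2+\|a\|^2\le B$.

The matrix $X$ vanishes on the range of $P$. If $y$ is a unit vector with $Py=0$, then $P+yy^\top$ is a projection of rank $k+1$. By Ky Fan's maximum principle,
\[
y^\top(\E_tX)y=\ip{P+yy^\top}{Q+vv^\top}\le L+\lambda_{k+1}+V^2=\sigma-(\delta-V^2).
\]
In the same way, $\E_t\|a\|^2=\ip P{Q+vv^\top}\le L+V^2$.
\end{proof}

The next lemma is a matrix Chernoff bound for adapted sequences. We prove it by the method of Tropp \cite{Tropp}.

\begin{lemma}\label{lem:chernoff}
Let $Y_t$ be random symmetric $m\times m$ matrices, determined by the end of round $t$, with $0\preceq Y_t\preceq BI$. Fix $\epsilon,p_0\in(0,1]$ and a sign $\iota\in\{\pm1\}$. With probability at least $1-p_0$, for all $t$,
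\[
\iota\sum_{s\le t}(Y_s-\E_sY_s)\preceq\epsilon\sum_{s\le t}\E_sY_s+\frac B\epsilon\log\frac m{p_0}\;I .
\]
\end{lemma}
\begin{proof}
By convexity, $e^{\iota\epsilon Y_s/B}\preceq I+(e^{\iota\epsilon}-1)Y_s/B$. The logarithm is operator monotone and $e^{\iota\epsilon}-1\le\iota\epsilon+\epsilon^2$, so $\log\E_se^{\iota\epsilon Y_s/B}\preceq\frac\epsilon B(\iota+\epsilon)\E_sY_s$. Lieb's concavity theorem implies $\E\Tr e^{M+Y}\le\Tr e^{M+\log\E e^Y}$ for fixed symmetric $M$ and random symmetric $Y$ \cite[Corollary 3.3]{Tropp}. Therefore
\[
\Tr\exp\Big(\frac\epsilon B\sum_{s\le t}\big(\iota Y_s-(\iota+\epsilon)\E_sY_s\big)\Big)
\]
is a nonnegative supermartingale with initial value $m$. By Ville's inequality it stays below $m/p_0$ with probability at least $1-p_0$. On that event, every eigenvalue of the exponent is at most $\log(m/p_0)$.
\end{proof}

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-p$ on which, for every executed round $t$,
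\begin{align}
C_t+S_1&\preceq S_{t+1}+(\beta_t+\Lambda)I,\label{eq:dom}\\
C_t&\succeq(1-\epsilon)tQ-\Lambda I,\label{eq:low}\\
G_t&\le t(L+V^2+g/4)+\Lambda,\label{eq:G}\\
Z_t&\le\frac{18BL}g\log\frac{h_t}{h_0}+B\le\frac{gt}8+B.\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:chernoff} four times, with $p_0=p/4$ and $\epsilon=g/(8L)\le1/8$, so the additive term is at most $\Lambda I$. We set $Y_s=0$ on rounds that are not executed. Whether round $s$ is executed is known before $q_s$ is drawn.

Take $Y_s=X_s$ and $\iota=1$. Since $\sigma-(\delta-V^2)\le2L$, condition \eqref{eq:cond} gives $(1+\epsilon)(\sigma-(\delta-V^2))\le\tau$. By \eqref{eq:kyfan}, $\sum_{s\le t}(\tau P_s^\perp-X_s)\succeq-\Lambda I$. Summing \eqref{eq:step} and using $\zeta_s\ge0$ proves \eqref{eq:dom}.

The choice $Y_s=x_sx_s^\top$, $\iota=-1$ gives \eqref{eq:low}. The choice $Y_s=\|a_s\|^2$, $\iota=1$ gives \eqref{eq:G}, because $L+V^2\le2L$.

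Finally take $Y_s=h_0\|a_s\|^2/h_s$ and $\iota=1$. Since $\zeta_s\le\|a_s\|^2/h_s$,
\[
Z_t\le\frac B{h_0}\sum_{s\le t}Y_s\le\frac{9BL}4\sum_{s\le t}\frac1{h_s}+\frac{B\Lambda}{h_0}\le\frac{18BL}g\log\frac{h_t}{h_0}+B .
\]
The second inequality in \eqref{eq:Z} follows from $\log(h_t/h_0)\le gt/(8h_0)$ and $h_0\ge22BL/g$.
\end{proof}

\begin{lemma}[regret of one run]\label{lem:regret}
On $\mathcal E$, for every executed round $t$ and every orthogonal projection $Y$ of rank $k$,
\begin{equation}\label{eq:regret}
\ip Y{C_t}-G_t\le\ip{Y^\perp}{S_1}-\ip{Y^\perp}{S_{t+1}}+Z_t+k\Lambda .
\end{equation}
In particular, $\reg_t\le k\kappa+Z_t+k\Lambda\le\frac{18BL}g\log\frac{h_t}{h_0}+2k\kappa$.
\end{lemma}
\begin{proof}
By \eqref{eq:dom}, $\ip Y{C_t}\le\ip Y{S_{t+1}-S_1}+k\beta_t+k\Lambda$. By \eqref{eq:trace}, $k\beta_t=G_t+Z_t-\Tr(S_{t+1}-S_1)$. Together these give \eqref{eq:regret}. For the last claim use $S_{t+1}\succeq0$, $\Tr S_1=k\kappa$, \eqref{eq:Z} and $B+k\Lambda\le k\kappa$.
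\end{proof}

\begin{lemma}[growth of $K_t$]\label{lem:grow}
Suppose $U_1$ is $\gamma$-warm. On $\mathcal E$, if round $t$ is executed and $t(\tau+g/2-\sigma)\le h_0$, then round $t+1$ is executed.
\end{lemma}
\begin{proof}
Let $M=(1-\epsilon)tQ+\kappa P_1$. By \eqref{eq:dom} and \eqref{eq:low},
\begin{equation}\label{eq:eig}
\lambda_i(S_{t+1})\ge\lambda_i(M)-\beta_t-2\Lambda\qquad\text{for all }i.
\end{equation}
The compression of $P_1$ to the range of $\Pi$ has eigenvalues $\cos^2\theta_i$. Compressing $M$ to that range, and using $\epsilon\sigma\le g/4$,
\[
\sum_{i\le k}\lambda_i(M)+\lambda_k(M)\ge(1-\epsilon)t\sigma+\kappa\Big(\sum_{i\le k}\cos^2\theta_i+\cos^2\theta_k\Big)\ge t\Big(\sigma-\frac g4\Big)+(k+\gamma)\kappa .
\]
Sum \eqref{eq:eig} over $i=1,\dots,k$, and add it once more for $i=k$. As $S_{t+1}$ has rank $k$,
\[
\Tr S_{t+1}+\lambda_k(S_{t+1})\ge t(\sigma-g/4)+(k+\gamma)\kappa-(k+1)(\beta_t+2\Lambda).
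\]
Now substitute \eqref{eq:trace}. The payoff cancels, because $G_t+\beta_t=t\tau$. With \eqref{eq:Z} we obtain
\begin{align*}
\lambda_{\min}(K_{t+1})=\lambda_k(S_{t+1})&\ge\gamma\kappa+t(\sigma-g/4-\tau)-Z_t-2(k+1)\Lambda\\
&\ge3h_0-B+gt/8-t(\tau+g/2-\sigma)\\
&\ge2h_0-B+gt/8 .
\end{align*}
This is at least $h_{t+1}+\tau$, since $h_0\ge22B\ge B+g/8+\tau$.
\end{proof}

\begin{lemma}[runs with large $\tau$]\label{lem:short}
If $\tau\ge\sigma+2V^2+g$, then on $\mathcal E$ we have $\reg_t\le3k\kappa$ for every executed round $t$.
\end{lemma}
\begin{proof}
Subtract \eqref{eq:eig} for $i=1,\dots,k-1$ from \eqref{eq:trace}, and then apply \eqref{eq:G} and \eqref{eq:Z}:
\begin{align*}
0\le\lambda_k(S_{t+1})&\le k\kappa+2G_t-t\tau+Z_t-(1-\epsilon)t(L-\lambda_k)+2(k-1)\Lambda\\
&\le k\kappa+2k\Lambda+B+t(\sigma+2V^2+3g/4-\tau)\le2k\kappa-gt/4 .
\end{align*}
Hence $gt/8\le k\kappa$ and $Z_t\le k\kappa+B$. Lemma \ref{lem:regret} completes the proof.
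\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Conditions \eqref{eq:cond} hold in both parts, with $h_0=\Lambda$. We work on $\mathcal E$. In part (a) we have $\tau+g/2-\sigma\le0$, so every round is executed, by Lemma \ref{lem:grow} and induction. Lemma \ref{lem:regret} gives the bound, since $h_N/h_0\le1+g^2N/(BL)$.

In part (b) we have $h_0=gN$ and $\tau+g/2-\sigma=3g/4$, so the first $N$ rounds are executed. By Lemma \ref{lem:regret} and \eqref{eq:Z}, $\reg_N\le k\kappa+h_0/8+B+kh_0\le2k\kappa$, which is the stated bound.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg:full}}
Assume the hypotheses of Theorem \ref{thm:main}. Let $j^*$ be the first index with $\tau_{j^*}\le\sigma-g/2$. Since $\tau_0\ge\sigma$, we have $\tau_{j^*}>\sigma-3g/4>0$, and so $j^*+1\le9B/g$. Let $p'=pg/(36B)$. We have $e^\Gamma\ge16B/(gp)\ge32$, and every run has $\kappa\ge\kappa_0$. Hence every run has
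\[
h_0\ge\frac{\gamma\kappa_0}{7k}\ge\frac{18B^2\Gamma}g\ge\frac{8BL}g\log\frac{4d}{p'} .
\]
Thus each run $j\le j^*$ satisfies \eqref{eq:cond} with $p'$ in place of $p$.

For $k=1$, Algorithm \ref{alg:full} may continue from the state in which a run halted. This is why the $\log N$ term is paid only once. The next lemma shows that such a state is still warm.

\begin{lemma}\label{lem:cont}
Let $k=1$. Condition on the history up to the start of a run $j\le j^*$, and suppose its initial vector is $\gamma$-warm. The probability that the run returns $(U',K')$ with $K'\ge\kappa_0$ and $U'$ not $\gamma$-warm is at most $p'$.
\end{lemma}
\begin{proof}
Write $\Pi=uu^\top$, $J=2\Pi-I$ and $\chi_t=\ip J{P_t}$. Then $U_t$ is $\gamma$-warm exactly when $\chi_t\ge\gamma$. Let $\omega=g/(8B)$ and
\[
D_t=\ip J{S_t}-\omega h_t=K_t\chi_t-\omega h_t,\qquad \xi_t=\ip J{x_tx_t^\top-r_tr_t^\top-b_tP_t}.
\]
We have $D_1\ge7h_0-h_1>0$ and $|\xi_t|\le4B$. On an executed round, $\zeta_t\|r_t\|^2\le B^2/h_0\le g/8$. So the one-step identity in the proof of Lemma \ref{lem:id} gives
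\[
D_{t+1}-D_t\ge\xi_t-g/4 .
\]
The matrix paired with $J$ in the definition of $\xi_t$ equals $x_tx_t^\top-b_tI+\tau P_t^\perp-X_t$, and its trace is $a_t^2-b_t$. Therefore $\xi_t=2(u^\top x_t)^2-\tau+2u^\top(\tau P_t^\perp-X_t)u$. Using \eqref{eq:kyfan}, $\sigma=2\lambda_1$ and $2u^\top P_t^\perp u=1-\chi_t$,
\[
\E_t\xi_t\ge\sigma-\tau+(\tau-\sigma+g)(1-\chi_t)=g-(\tau-\sigma+g)\chi_t .
\]
Here $0\le\tau-\sigma+g\le2B$. If round $t$ is executed and $D_t\le0$, then $K_t\ge h_t$ gives $\chi_t\le\omega$, and so $\E_t\xi_t\ge3g/4$.

Suppose the run halts on round $t$ with $K_t\ge\kappa_0$ and $\chi_t<\gamma$. Then $K_t<h_t+2B\le2h_t$. It follows that $h_t\ge\kappa_0/2$ and $D_t\le(2\gamma-\omega)h_t\le-\frac34\omega h_t$. Let $s<t$ be the last round with $D_s>0$, and let $m=t-1-s$. Since $D_{s+1}\ge-5B$,
\[
D_t\ge-5B+\frac{mg}2+\sum_{s<i<t}(\xi_i-\E_i\xi_i).
\]
As $\omega h_t/4\ge5B$, we conclude that
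\begin{equation}\label{eq:dev}
\sum_{s<i<t}(\xi_i-\E_i\xi_i)\le-\frac{mg+\omega h_t}2 .
\end{equation}

Now fix $s<t$, and set $\xi_i=0$ on rounds that are not executed. If $m=0$, then \eqref{eq:dev} is impossible. Otherwise, the Azuma--Hoeffding inequality bounds its probability by
\[
\exp\Big(-\frac{(mg+\omega h_t)^2}{128B^2m}\Big)\le\exp\Big(-\frac{g\omega h_t}{32B^2}\Big)=\exp\Big(-\frac{g^2h_t}{256B^3}\Big).
\]
If $h_t\ge\kappa_0/2$, then $h_t\ge\kappa_0/4+gt/16$. Sum over all such $t$ and all $s<t$, using $\sum_{t\ge1}te^{-ct}\le c^{-2}$. The total is at most $e^{-8\Gamma}\,2^{24}(B/g)^6\le p'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:burn} to the burn-in. Apply Lemma \ref{lem:event}, and for $k=1$ also Lemma \ref{lem:cont}, to each run $j\le j^*$ that starts, conditionally on the history at its start. The total failure probability is at most $p/2+2(j^*+1)p'\le p$. Assume there is no failure. By induction on $j$, each of these runs starts from a $\gamma$-warm basis. By Lemma \ref{lem:grow}, run $j^*$ never halts if it is reached.

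Regret is subadditive over consecutive time intervals. The burn-in costs at most $B$ per round, which is $O(kB^4\Gamma^2/g^3)$ in total. It remains to bound the regret of the runs.

\emph{Case $k\ge2$.} The values $\tau_j$ are spaced $g/4$ apart and exceed $\sigma-3g/4$. So at most $8(1+V^2/g)$ runs have $\tau_j<\sigma+2V^2+g$. By Lemma \ref{lem:regret}, each of them costs at most $\frac{18BL}g\log(1+N)+2k\kappa_0$. By Lemma \ref{lem:short}, every other run costs at most $3k\kappa_0$. The claim follows since $(j^*+1)k\kappa_0=O(k^2B^4\Gamma/g^3)$.

\emph{Case $k=1$.} Let $0,\dots,m$ be the runs that start by time $N$, and truncate the last one at time $N$. Sum \eqref{eq:regret} over these runs with a common comparator $Y$. The initial matrix $S_1$ of each run either has trace $\kappa_0$ or equals the final matrix of the previous run. Hence the terms involving $Y^\perp$ sum to at most $(m+1)\kappa_0$.

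Let $\underline h_j$ be the value of $h_0$ in run $j$, and let $\overline h_j$ be the value of $h_t$ on its last executed round. For $j<m$, the returned scalar $K'$ satisfies $\overline h_j\le K'\le2\overline h_j$. The lower bound holds because $K_{t+1}\ge H_t\ge h_t$, and the upper bound holds because the run halted. Since $\underline h_{j+1}=\frac\gamma7\max\{K',\kappa_0\}$, we get $\frac\gamma7\overline h_j\le\underline h_{j+1}\le\overline h_j$. It follows that $\overline h_m\le\underline h_0+gN/8\le\underline h_0(1+N)$, and
\[
\sum_{j=0}^m\log\frac{\overline h_j}{\underline h_j}=\log\frac{\overline h_m}{\underline h_0}+\sum_{j<m}\log\frac{\overline h_j}{\underline h_{j+1}}\le\log(1+N)+m\log\frac7\gamma .
\]
By \eqref{eq:Z}, the runs together cost at most
\[
\frac{18BL}g\Big(\log(1+N)+m\log\frac7\gamma\Big)+(m+1)(\kappa_0+B+\Lambda)=\frac{18BL}g\log(1+N)+O\Big(\frac{B^4\Gamma}{g^3}\Big).\qedhere
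\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:burn} (warm start)}
We show that an indefinite quadratic form increases along the iterates. This is a standard device in the study of matrix products; see \cite{Woj}.

\begin{proof}
The bound on the length holds because $\log(8(n+1)/p)=O(\Gamma)$.

\emph{Reduction to one vector.} We work in $\bigwedge^k\reals^d$, which is just $\reals^d$ when $k=1$. The inner product of $y_1\wedge\dots\wedge y_k$ and $y_1'\wedge\dots\wedge y_k'$ is $\det(y_i^\top y_j')$. For a symmetric matrix $M$, define
\[
M^{[k]}(y_1\wedge\dots\wedge y_k)=\sum_{i=1}^k y_1\wedge\dots\wedge My_i\wedge\dots\wedge y_k .
\]
This operator is symmetric and linear in $M$. Its eigenvalues are the sums of $k$ eigenvalues of $M$ with distinct indices. In particular, $0\preceq(xx^\top)^{[k]}\preceq\|x\|^2I$. Since $x\wedge x=0$, the update $W\gets(I+\eta xx^\top)W$ multiplies the wedge of the columns of $W$ by exactly $I+\eta(xx^\top)^{[k]}$.

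Let $u_1,\dots,u_k$ be orthonormal top eigenvectors of $Q$, let $e=u_1\wedge\dots\wedge u_k$, and let $J=2ee^\top-I$. The two largest eigenvalues of $Q^{[k]}$ are $L$, with eigenvector $e$, and $L-\delta$. Put
\[
\mu=L-g/2,\qquad A_t=(x_tx_t^\top)^{[k]}-\mu I,\qquad \alpha=\frac\eta{1+\eta\mu}.
\]
Then $\|A_t\|\le B$ and $\frac1{9B}\le\alpha\ell\le\frac1{8B}$. Up to a positive scalar factor, the wedge evolves by
\begin{equation}\label{eq:wedge}
y_{t+1}=(I+\alpha A_t)y_t .
\end{equation}
The operator $\E_tA_t=Q^{[k]}+(v_tv_t^\top)^{[k]}-\mu I$ satisfies $e^\top(\E_tA_t)e\ge g/2$. Its compression to $e^\perp$ has all eigenvalues at most $L-\delta+V^2-\mu\le-g/2$. The off-diagonal blocks cancel in $JA_t+A_tJ$, so
\[
\E_t[JA_t+A_tJ]\succeq gI .
\]

\emph{Progress in one block.} Split the burn-in into $n+1$ blocks of $\ell$ rounds. Consider a solution of \eqref{eq:wedge} whose nonzero initial value is chosen before round 1. Let $\rho_i$ and $f_i$ be the values of $\|y\|^2$ and $y^\top Jy$ after $i$ blocks, so that $|f_i|\le\rho_i$. Throughout block $i+1$, including at its end, $\|y\|^2/\rho_i$ lies in $[(7/8)^2,\exp(1/4)]\subset[3/4,4/3]$.

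Within this block, $\xi_t:=y_t^\top(JA_t+A_tJ)y_t/\rho_i$ satisfies $|\xi_t|\le8B/3$ and $\E_t\xi_t\ge3g/4$. By the Azuma--Hoeffding inequality, these $\ell$ variables sum to at least $\ell g/2$, except with probability at most $\exp(-\ell g^2/(228B^2))\le p/(8(n+1))$. Expanding \eqref{eq:wedge}, and using $\frac43\alpha B^2\le B/(6\ell)\le g/8$, we then get
\begin{equation}\label{eq:cone}
f_{i+1}-f_i\ge\alpha\ell\rho_i\Big(\frac g2-\frac43\alpha B^2\Big)\ge\nu\rho_i,\qquad\nu:=\frac g{24B}.
\end{equation}
We use two solutions. One starts at $e$. The other starts at $w_1\wedge\dots\wedge w_k$, the wedge of the initial Gaussian columns. With probability at least $1-p/4$, inequality \eqref{eq:cone} holds for both in every block.

\emph{Growth from the random start.} Let $\mathcal M$ be the product of the operators in \eqref{eq:wedge} over the first $n$ blocks. The first solution has $f_0=1$ and $f_{i+1}\ge(1+\nu)f_i$. Hence $\|\mathcal Me\|^2\ge(1+\nu)^n\ge\exp(5k\Gamma)$.

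The predictions during the burn-in do not depend on the Gaussian columns, so $\mathcal M$ is independent of them. Condition on $\mathcal M$, and consider the multilinear form
\[
F(y_1,\dots,y_k)=\frac{\ip{\mathcal Me}{\mathcal M(y_1\wedge\dots\wedge y_k)}}{\|\mathcal Me\|}.
\]
It satisfies $F(u_1,\dots,u_k)=\|\mathcal Me\|$. Replace $u_i$ by $w_i$, one index at a time. Given the earlier replacements, the new value is a centered Gaussian whose standard deviation is at least the absolute value of the old one. So its absolute value is less than $p/(8k)$ times the old one with probability at most $p/(8k)$. Thus, except with probability $p/8$, the second solution satisfies
\[
\rho_n\ge F(w_1,\dots,w_k)^2\ge\Big(\frac p{8k}\Big)^{2k}\|\mathcal Me\|^2 .
\]
By Hadamard's and Markov's inequalities, $\rho_0\le\prod_i\|w_i\|^2\le8d^k/p$, except with probability $p/8$. We have $d^k(8k/p)^{2k}\le\exp(3k\Gamma)$ and $16/(\nu p)\le\exp(2\Gamma)$. So when all of these events hold, $\nu\rho_n\ge2\rho_0$. By \eqref{eq:cone},
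\[
f_{n+1}\ge f_0+\nu\rho_n\ge\frac\nu2\rho_n\ge\frac g{64B}\rho_{n+1}.
\]

\emph{Conclusion.} Let $\theta_i$ be the principal angles of the output. Then $f_{n+1}/\rho_{n+1}=2\prod_i\cos^2\theta_i-1$. Using $y-1\ge\log y$ on each term,
\[
\cos^2\theta_k-\sum_{i\le k}\sin^2\theta_i=(2\cos^2\theta_k-1)+\sum_{i<k}(\cos^2\theta_i-1)\ge\log\Big(1+\frac g{64B}\Big)\ge\frac g{65B}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} (lower bound)}
\begin{proof}
\emph{The instances.} Let $\mu=\lambda/4$, and draw $\theta$ uniformly from $[-g/4,g/4]$, so that $|\theta|\le\mu/2$. Let $e_1,e_2$ be standard basis vectors. Under $\mathcal D_\theta$, the vector $q$ is a uniformly random sign times
\[
Re_1\ \text{ with probability }\frac\Delta{R^2},\qquad R\,\frac{e_1\pm e_2}{\sqrt2}\ \text{ with probability }\frac{\mu\pm\theta}{R^2},
\]
and is zero otherwise. This is valid because $\Delta+2\mu\le\lambda\le R^2$. The perturbation is always $v=\sqrt{\Delta-g}\,e_2$, which has norm at most $V$. On the plane spanned by $e_1,e_2$,
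\[
Q=\begin{pmatrix}\mu+\Delta&\theta\\\theta&\mu\end{pmatrix},\qquad
A_\theta:=Q+vv^\top=\Big(\mu+\Delta-\frac g2\Big)I+\begin{pmatrix}g/2&\theta\\\theta&-g/2\end{pmatrix}.
\]
Hence $\lambda_1\le\lambda$ and $\delta\ge\Delta$.

All data lie in this plane. Projecting a prediction onto the plane and normalizing can only increase its payoff, so we may assume that the learner predicts $w_t=(\cos\varphi_t,\sin\varphi_t)$. Let $l_t=\lambda_1(A_\theta)-w_t^\top A_\theta w_t$. With $b=(g/2,\theta)$ and $\psi(\theta)=\theta/\|b\|$,
\[
l_t=\frac{\|b\|}2\Big\|(\cos2\varphi_t,\sin2\varphi_t)-\frac b{\|b\|}\Big\|^2\ge\frac g4\big(\sin2\varphi_t-\psi(\theta)\big)^2 .
\]
On the support of $\theta$ we have $\psi'(\theta)=g^2/(4\|b\|^3)\ge\sqrt2/g$.

\emph{One round.} Let $T=R^2\lambda/g^2\ge1$, $m=\lceil\sqrt{2t/T}\rceil$ and $s=g/(4m)$. Split $[-g/4,g/4]$ into $2m$ intervals of length $s$, and match them in consecutive pairs. This pairs the parameter values as $(\theta,\theta+s)$. The KL divergence between $\mathcal D_{\theta+s}$ and $\mathcal D_\theta$ is at most their $\chi^2$ divergence, which is
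\[
\frac{s^2}{R^2}\Big(\frac1{\mu+\theta}+\frac1{\mu-\theta}\Big)\le\frac{11s^2}{R^2\lambda}\le\frac1{2t}.
\]
By Pinsker's inequality, the two laws of $w_t$ are within total variation distance $1/2$. For any value of $w_t$, at least one of the two parameters gives
\[
l_t\ge\frac{s^2}{8g}\ge\varepsilon_t:=\frac g{512(1+t/T)},
\]
where we used $m^2\le4(1+t/T)$. Averaging over pairs, $\Pr(l_t\ge\varepsilon_t)\ge1/4$.

\emph{Summing over rounds.} Let $\Sigma=\sum_{t\le N}\varepsilon_t$. Comparison with an integral gives $\Sigma\ge2^{-9}gT\,\Phi_N$, and $gT=R^2\lambda/g$. The variable $\sum_{t\le N}\varepsilon_t\mathbf 1\{l_t\ge\varepsilon_t\}$ lies in $[0,\Sigma]$ and has mean at least $\Sigma/4$. Therefore
\[
\E\sum_{t\le N}l_t\ge\frac\Sigma4,\qquad\Pr\Big(\sum_{t\le N}l_t\ge\frac\Sigma8\Big)\ge\frac17 .
\]
Let $u$ be the top eigenvector of $A_\theta$, and let $Y_t=(u^\top x_t)^2-(w_t^\top x_t)^2$. Then $\reg_N\ge\sum_{t\le N}Y_t$ and, given $\theta$, $\E_tY_t=l_t$. This proves the bound in expectation.

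For the bound in probability, let $\phi_t$ be the angle between $u$ and $w_t$. We have $|Y_t|\le\|x_t\|^2|\sin\phi_t|$, $l_t\ge g\sin^2\phi_t$, $\|x_t\|^2\le4R^2$ and $\Tr A_\theta\le3\lambda/2$. Hence $\E_tY_t^2\le6gT\,l_t$. With $c=1/(12gT)$ we have $|cY_t|\le1$, so
\[
\E_t\exp(-cY_t)\le1-cl_t+c^2\E_tY_t^2\le\exp(-cl_t/2).
\]
Thus $\exp\big(-c\sum_{t\le N}(Y_t-l_t/2)\big)$ has mean at most 1. By Markov's inequality, $\sum_tY_t\ge\frac12\sum_tl_t-48gT$, except with probability $\exp(-4)$. Since $1/7-\exp(-4)>1/9$, the proof is complete.
\end{proof}

\section{Discussion}
For one principal component, we have shown that logarithmic regret is achievable in the perturbed spiked-covariance model exactly when $V^2<\delta$, in the minimax sense. Throughout this range, nonconvex online gradient ascent attains the optimal leading term in linear time and memory, from a cold start and against adaptive perturbations.

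Several questions remain. We have not optimized the additive term in Theorem \ref{thm:main}, and we do not know whether a hidden burn-in is necessary against an adaptive adversary. For $k\ge2$ we do not claim that the factor $c_k$ or the dependence on $L$ is optimal. When $V^2>\delta$, the algorithm of \cite{BGHS} has nearly optimal dependence on $N$ against oblivious perturbations, while our analysis gives no guarantee. Finally, our results are theoretical, and the payoff-driven learning rate has yet to be tested on real data.

\end{document}
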